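# ROOT-$n$ ESTIMATION OF INTERACTIVE FIXED EFFECT MODELS IN SPARSE MATCHED PANELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with interactive fixed effects when $n$ independently drawn matches between $N$ row units and $T$ column units are observed. The match probabilities are unknown and may depend on the fixed effects, but are within a constant factor of uniform. The factors are bounded and strong, the regressors are bounded and have an idiosyncratic component, and the errors are heteroskedastic with variances bounded below and fourth moments bounded above. These bounds are known. Once $n/(N+T)$ exceeds a constant, the slope can be estimated in polynomial time with bias and mean squared error $\mathcal O(1/n)$, and there are asymptotically exact confidence intervals of length $\mathcal O_P(n^{-1/2})$. The average number of observations per unit can therefore stay bounded in both dimensions of the panel. If it diverges, however slowly, the estimator is asymptotically normal with the usual least squares variance and no bias. For $N=T$, uniformly consistent estimation is impossible below a smaller constant. The proof expands the slope exactly in a series over trees of bounded degree.

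## 1. Introduction

Interactive fixed effects allow the two sides of a panel to be complements, so that, for example, the effect of a teacher depends on the student. Most of the theory for these models concerns panels in which every unit is observed many times.

The standard approach treats the factors and loadings as parameters and estimates them by least squares.[1] Bai (2009) and Moon and Weidner (2015) derive the limiting distribution of the slope estimator in balanced panels. With $n=NT$ observations it has a bias of order $(N+T)/n$, an instance of the incidental parameter problem of Neyman and Scott (1948). Moon and Weidner (2016, 2026) replace the non-convex least squares problem by a nuclear norm relaxation and then remove the regularization bias. Their 2016 draft lists unbalanced panels among its goals, and names value added models with teacher and student effects as an intended application.

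That application raises a difficulty which convex relaxation does not address. A student has few teachers, and a teacher has a limited number of students. As the data set grows, $n/(N+T)$ stays bounded and the number of nuisance parameters is proportional to the sample size. For additive effects the slope can still be estimated at rate $\sqrt n$, because the effects can be projected out (Cattaneo, Jansson, and Newey 2018; Kline, Saggio, and Sølvsten 2020). For interactive effects, the methods that we know need more.

- Inference for low-rank models with missing data lets the number of observations per row and per column diverge (Chernozhukov, Hansen, Liao, and Zhu 2023).
- Quasi-differencing (Holtz-Eakin, Newey, and Rosen 1988; Ahn, Lee, and Schmidt 2013) and grouping (Bonhomme, Lamadon, and Manresa 2019) need many observations per unit on one side.
- Orthogonalization of a fixed higher order (Bonhomme, Jochmans, and Weidner 2024) needs the fixed effects to be estimable at a polynomial rate.
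- Exact differencing in special two-way models (Jochmans 2017; Crippa 2025) uses many short cycles in the network of matches. A sparse random network has almost none.

In this paper we show that the slope is $\sqrt n$-estimable as soon as $n\ge d_0(N+T)$, for a constant $d_0$. The model is linear, the matches are drawn independently, and the factors are bounded and strong. The match probabilities are within a constant factor of uniform and are otherwise arbitrary. Neither they, nor the number of factors, nor the error distributions are known. The estimator has bias $\mathcal O(1/n)$, supports asymptotically exact confidence intervals, and can be computed in polynomial time. To our knowledge this is the first such result that allows sorting on the fixed effects and bounded average degree on both sides. We also show that some threshold is necessary. Our constant $d_0$ and the exponent in the running time are large, and we have not tried to optimize them.

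As in Moon and Weidner (2016), we start from a convex estimator and correct its bias. The correction estimates the terms of a Taylor expansion by U-statistics, following Robins, Li, Tchetgen, and van der Vaart (2008). The obvious expansion is of no use here, because its terms of order $j$ require $j$ observations of the same unit. The new step is an exact expansion in which every term requires only a bounded number of observations per unit.

[1] Pesaran (2006) uses cross-sectional averages instead. Armstrong, Weidner, and Zeleneev (2022) allow for weak factors in balanced panels.

## 2. Model

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(I,J,X,Y)\sim P$. Here $I\in\{1,\dots,N\}$ is a row (a student), $J\in\{1,\dots,T\}$ is a column (a teacher), $X\in\mathbb R^K$, and
$$Y=\beta'X+\Gamma_{IJ}+e,\qquad \Gamma_{it}=\lambda_i'f_t. \tag{2.1}$$
The $N\times T$ matrix $\Gamma$ is a fixed parameter of unknown rank $R\ge0$.

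**Assumption 1.** *For a known constant $B\ge2$:*

(i) $1/B\le NT\,P(I=i,J=t)\le B$ *for all* $i,t$.

(ii) $|\beta|\le B$, $|\Gamma_{it}|\le B$, *and every nonzero singular value of $\Gamma$ is at least $\sqrt{NT}/B$.*

(iii) $|X|\le B$ *and* $\mathbb E\operatorname{Var}(X\mid I,J)\ge\mathbb I/B$.

(iv) $\mathbb E(e\mid I,J,X)=0$, $\ \mathbb E(e^2\mid I,J,X)\ge1/B$, *and* $\mathbb E(e^4\mid I,J,X)\le B$.

Part (i) allows sorting of unknown form. Part (ii) is a strong factor condition, and implies $R\le B^4$. Part (iii) imposes no factor structure on the regressors. The distribution of $(X,e)$ may be different for every pair $(i,t)$. The case of main interest is $N\asymp T\asymp n$, where the expected numbers of repeated pairs and of four-cycles stay bounded.

Let $X^\perp$ be the residual from projecting each component of $X$, in $L^2(P)$, on the functions $a_I'f_J+\lambda_I'b_J$. Our benchmark is the usual least squares variance,
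$$\Sigma:=W^{-1}\,\mathbb E\big(e^2X^\perp X^{\perp\prime}\big)W^{-1},\qquad W:=\mathbb E\big(X^\perp X^{\perp\prime}\big).$$
With homoskedastic normal errors, $\Sigma/n$ is the Cramér–Rao bound for $\beta$. Assumption 1 gives $\mathbb I/B\le W\le B^2\mathbb I$, so the eigenvalues of $\Sigma$ are bounded above and away from zero.

Define $d:=\min\{n/(N+T),\sqrt n\}$. If $T<\sqrt n$, we split each column into $\lceil\sqrt n/T\rceil$ copies and assign each observation to a copy at random. We treat rows in the same way. This preserves Assumption 1, $\beta$ and $\Sigma$. Keeping the original $d$, we may thus assume
$$\min(N,T)\ge\sqrt n,\qquad N+T\le5n/d. \tag{2.2}$$

*Notation:* Constants $C$ depend only on $B$ and $K$, and "for large $d$" means that $d$ exceeds such a constant. We write $\operatorname{av}_i$, $\operatorname{av}_t$, $\operatorname{av}_{it}$ for uniform averages, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the root mean square of an array. For $N\times T$ matrices,
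$$\|A\|_\square:=\max_{|u_i|,|v_t|\le1}|\operatorname{av}_{it}u_iA_{it}v_t|,\qquad \|G\|_{\max}:=\min_{G_{it}=u_i'v_t}\ \max_i|u_i|\max_t|v_t|,$$
and $\|A\|_{\max}^*:=\max\{\operatorname{av}_{it}A_{it}G_{it}:\|G\|_{\max}\le1\}$. The last two norms have semidefinite representations. Grothendieck's inequality gives $\|A\|_\square\le\|A\|^*_{\max}\le2\|A\|_\square$ (see Alon and Naor 2006).

## 3. Bias Corrected Estimation

### 3.1. Convex Preliminary Estimator

The preliminary estimator uses the first $n_0:=\lceil n/\sqrt d\rceil$ observations. We use the max norm, a version of the nuclear norm suited to non-uniform sampling (Srebro and Shraibman 2005; Cai and Zhou 2016). Both convex programs below need only be solved to accuracy $d^{-1/4}$.

Let $(\tilde\beta,\tilde G)$ minimize $n_0^{-1}\sum_{\ell\le n_0}(Y_\ell-b'X_\ell-G_{I_\ell J_\ell})^2$ subject to $|b|\le B$ and $\|G\|_{\max}\le B^3$. Delete the singular values of $\tilde G$ below $\sqrt{NT}/(2B)$, and write the result as $\tilde\lambda\tilde f'$ with $\operatorname{av}_t\tilde f_t\tilde f_t'=\mathbb I$. Put $\tilde e:=Y-\tilde\beta'X-\tilde\lambda_I'\tilde f_J$.

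For a scalar function $\phi(Z)$, let $U_\phi(Z)$ be the $N\times T$ matrix with entry $NT\phi(Z)$ in position $(I,J)$ and zeros elsewhere. Define $M_\phi:=\mathbb E\,U_\phi(Z)$, holding the preliminary estimates fixed. We need this for the components of $1,\ X,\ XX',\ \tilde e$ and $X\tilde e$. The array $(M_1,M_X,M_{XX'})$ belongs to the convex set $\mathcal M$ of arrays with entries bounded by $B^3$ for which $M_{XX'}$ is symmetric,
$$M_1\ge1/B\ \text{ entrywise},\qquad \operatorname{av}_{it}\big(M_{XX'}-M_XM_X'/M_1\big)\ge\mathbb I/B.$$
Let $(\tilde M_1,\tilde M_X,\tilde M_{XX'})\in\mathcal M$ minimize $\sum_\phi\|\tilde M_\phi-n_0^{-1}\sum_{\ell\le n_0}U_\phi(Z_\ell)\|^*_{\max}$. Set $\tilde M_{\tilde e}=0$ and $\tilde M_{X\tilde e}=0$, and define
$$\Delta_\phi:=M_\phi-\tilde M_\phi.$$

**Lemma 2.** *Let Assumption 1 hold and let $d$ be large. The number of estimated factors and all entries of $\tilde\lambda,\tilde f,\Delta_\phi$ are bounded by $C$. There is $\epsilon=Cd^{-1/8}$, with $C\ge1$, such that the following holds with probability at least $1-C/n$. The estimated number of factors is $R$, there is a factorization $\Gamma=\lambda f'$ with entries bounded by $C$, and*
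$$|\tilde\beta-\beta|+\|\tilde\lambda-\lambda\|+\|\tilde f-f\|\le\epsilon,\qquad\max_\phi\|\Delta_\phi\|_\square\le\epsilon.$$

All proofs are in the appendix. For bounded $d$, the error bound $\epsilon$ is small but does not tend to zero.

### 3.2. Normal Equations without Denominators

We regard the row indices, the column indices and a symbol $*$ as three disjoint sets. Write the candidate parameters as
$$\tilde\lambda_i+x_i/p_i,\qquad \tilde f_t+x_t/p_t,\qquad\tilde\beta+x_*.$$
The scalars $p_i,p_t$ are redundant, and we will use them to avoid matrix inversion. Multiplying the residual by $p_Ip_J$ gives a polynomial,
$$r:=p_Ip_J(\tilde e-X'x_*)-p_J\tilde f_J'x_I-p_I\tilde\lambda_I'x_J-x_I'x_J.$$
For $u=(u_i,u_t,u_*)$ define
$$w_u:=\tilde f_J'u_I+\tilde\lambda_I'u_J+X'u_*,\qquad\langle x,u\rangle:=\operatorname{av}_ix_i'u_i+\operatorname{av}_tx_t'u_t+x_*'u_*,$$
with $\|x\|^2=\langle x,x\rangle$. Define $g=g(p,x)$ by $\mathbb E(rw_u)=\langle g,u\rangle$ for all $u$. The population normal equations are $g=0$. We have $g_*=\mathbb E(Xr)$ and $g_i=p_ic_i-A_ix_i$, where
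$$c_i=\operatorname{av}_t\tilde f_t\big[p_t(M_{\tilde e}-M_X'x_*)-M_1\tilde\lambda_i'x_t\big],\qquad A_i=\operatorname{av}_tM_1\tilde f_t(p_t\tilde f_t+x_t)'. \tag{3.1}$$
Here the arrays $M$ are evaluated at $(i,t)$. Symmetrically, $g_t=p_tc_t-A_tx_t$.

Let $\tilde A_v$ be the value of $A_v$ at $(M,p,x)=(\tilde M,1,0)$, so that $\tilde A_v\ge\mathbb I/C$. To fix the normalization of the factors, let $\Lambda(x):=\operatorname{av}_ix_i\tilde\lambda_i'$. Let $(\Pi x)_i:=\Lambda(x)\tilde\lambda_i$, with all other components of $\Pi x$ zero. For a row or column $v$ put
$$\bar A_v:=\tilde A_v^{-1}A_v,\qquad\bar c_v:=\tilde A_v^{-1}\big[c_v-(\Pi x)_v\big].$$
With $\operatorname{adj}$ denoting the adjugate, consider the polynomial system
$$\begin{aligned}
p_v&=(2-\det\bar A_v)\det\bar A_v,\\
x_v&=(2-\det\bar A_v)\operatorname{adj}(\bar A_v)\,\bar c_v,\\
x_*&=x_*+g_*.
\end{aligned}\tag{3.2}$$
If there are no estimated factors, the determinants equal one.

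The first two lines are Cramer's rule with the denominator stored in $p_v$.[2] The factor $2-\det\bar A_v$ gives $p_v=1-(1-\det\bar A_v)^2$, so that $p_v$ does not move to first order. The $p_v$ only reweight the observations, and reweighting does not change $\beta$. The next lemma makes this precise. It allows some $p_v$ to be zero or negative.

**Lemma 3.** *There is a constant $\epsilon_0>0$ with the following property. On the event of Lemma 2, for large $d$, every solution of (3.2) with $\|p-1\|+\|x\|\le\epsilon_0$ satisfies $\tilde\beta+x_*=\beta$.*

[2] Dereziński and Mahoney (2019) use determinant weights to remove the bias of a single matrix inverse. Here the weights of all rows and columns are determined jointly.

### 3.3. An Exact Expansion

We solve (3.2) as a power series in $\Delta$. Its terms are described by *diagrams*.

A diagram is a finite rooted tree. Each node carries a row index, a column index, or the index $*$, together with a weight that is a function of that index. Each link carries a kernel that is a function of its two indices. A *$\Delta$-link* joins a row node to a column node and has one of the matrices $\Delta_\phi$ as its kernel. All other kernels, and all weights, are bounded by $C$ and computable from the preliminary estimates.

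The *value* of a diagram is the product of its weights and kernels, averaged independently over all indices except that of the root. Its *order* is the number of $\Delta$-links.

**Lemma 4.** *There is a constant $D$, and there are vectors $\delta_1,\delta_2,\ldots\in\mathbb R^K$, with the following properties. Each component of $\delta_k$ is the sum of the values of at most $C^k$ explicitly constructed diagrams. These have order $k$, root index $*$, at most $Ck$ nodes, and at most $D$ links at any node. On the event of Lemma 2, for large $d$, and with $\eta:=\epsilon^{1/(4D^2)}$,*
$$\beta=\tilde\beta+\sum_{k=1}^\infty\delta_k,\qquad|\delta_k|\le(C\eta)^k. \tag{3.3}$$

Notice that $D$ does not depend on $k$. This would fail if we set $p=1$ and expanded $A_i^{-1}$ in a Neumann series.

### 3.4. The Estimator

Put $m:=n-2n_0$ and draw $n'\sim\text{Poisson}(m)$. The next $n'$ observations form the second sample. If $n'>n-n_0$, which has probability at most $e^{-\sqrt n/2}$, we report $\tilde\beta$. Apart from this event, the second sample is a Poisson process with intensity $mP$, independent of the first.

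The value of a diagram $\tau$ of order $k$ is a multilinear form $\tau(\Delta_{\phi_1},\dots,\Delta_{\phi_k})$. We estimate it by
$$\hat\tau:=\sum_{S\subseteq\{1,\dots,k\}}m^{-|S|}\sum_{(\ell_s)_{s\in S}}\tau(V_1,\dots,V_k),\qquad
V_s=\begin{cases}U_{\phi_s}(Z_{\ell_s}),&s\in S,\\-\tilde M_{\phi_s},&s\notin S,\end{cases}\tag{3.4}$$
where the inner sum runs over tuples of distinct observations in the second sample. Let $\hat\delta_k$ be the resulting estimator of $\delta_k$. With $k_n:=\lceil\log n\rceil$, define
$$\check\beta:=\tilde\beta+\sum_{k=1}^{k_n}\hat\delta_k.$$
Our estimator $\hat\beta$ is the projection of $\check\beta$ on the ball $\{|b|\le2B\}$.

## 4. Asymptotics of the Bias Corrected Estimator

### 4.1. Variance of a Diagram

For $h\in L^2(P^j)$, the multiple Poisson integral is
$$\mathcal I_j(h):=\sum_{S\subseteq\{1,\dots,j\}}(-m)^{j-|S|}\sum_{(\ell_s)_{s\in S}\text{ distinct}}\int h\big((Z_{\ell_s})_{s\in S},z\big)\,dP^{j-|S|}(z).$$
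For $j\ge1$ it has mean zero, and
$$\mathbb E\,\mathcal I_j(h)^2=m^j\sum_\pi\int h\,(h\circ\pi)\,dP^j, \tag{4.1}$$
where $\pi$ runs over the permutations of the arguments (Last and Penrose 2017, Chapter 12). Substituting $-\tilde M=-M+\Delta$ in (3.4) gives
$$\hat\tau-\tau=\sum_{S\ne\emptyset}m^{-|S|}\,\mathcal I_{|S|}(h_{\tau,S}). \tag{4.2}$$
Here $h_{\tau,S}$ is the form $\tau$ with $U_{\phi_s}(z_s)$ in the slots $s\in S$ and $\Delta_{\phi_s}$ in the others. In particular, $\hat\tau$ is unbiased given the first sample.

The links in $S$, with their endpoints, form a forest that has one observation $z_s$ on each link. Define $\chi_S$ as a product over the nodes of this forest. A row node with $a$ links contributes $N^{a-1}$ times the indicator that its $a$ observations have the same row index. Column nodes contribute in the same way, with $T$ in place of $N$.

**Lemma 5.** *Let Assumption 1 and (2.2) hold. Let the forest $S$ have $j\le k_n$ links, $\nu$ components, and at most $D$ links at any node. If $|h|\le\chi_S\prod_s|\phi_s(z_s)|$ and $\mathbb E(\phi_s^2\mid I,J)\le\sigma_s^2$, then for large $d$*
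$$\mathbb E\big[m^{-j}\mathcal I_j(h)\big]^2\le C^j\,d^{-(j-\nu)}\,(j/n)^\nu\prod_s\sigma_s^2.$$

The degree bound is essential. If all $j$ links met at one node, all $j!$ permutations could contribute to (4.1), and $j!$ outgrows $d^j$.

### 4.2. Asymptotic Results

By Lemma 4, stopping the expansion at order $k_n$ leaves a bias of $\mathcal O(1/n)$. In each term of (4.2), either many links are random, and Lemma 5 makes the term small, or many links carry $\Delta$, which also makes it small. We thus obtain the following.

**Theorem 6.** *There are constants $d_0,C,\gamma>0$, depending only on $B$ and $K$, such that the following holds under Assumption 1 whenever $n\ge d_0(N+T)$.*

(i) $\ |\mathbb E\hat\beta-\beta|\le C/n\ $ *and* $\ \mathbb E|\hat\beta-\beta|^2\le C/n$.

(ii) *There is a matrix $\Sigma_n\ge\mathbb I/C$, depending on $P$ and the first sample, with $|\Sigma_n-\Sigma|\le Cd^{-\gamma}$, such that along any sequence of such models with $n\to\infty$,*
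$$\Sigma_n^{-1/2}\sqrt n\,(\hat\beta-\beta)\to_d\mathcal N(0,\mathbb I).$$
*If $n/(N+T)\to\infty$, at any rate, then $\Sigma_n$ can be replaced by $\Sigma$.*

(iii) *A randomized algorithm using $n^C$ arithmetic operations computes $\hat\beta$ up to a mean squared error of $n^{-2}$. Its output also satisfies (i) and (ii).*

Inference does not require an estimator of $\Sigma_n$. Following Ibragimov and Müller (2010), split the second sample at random into $Q\ge2$ groups. Compute $\hat\beta^{(1)},\dots,\hat\beta^{(Q)}$ from these groups, using the same first sample and $m/Q$ in place of $m$.

**Corollary 7.** *Fix $Q\ge2$ and $a\ne0$. Let Assumption 1 hold, with $n\to\infty$ and $n\ge d_0(N+T)$, where $d_0$ now also depends on $Q$. The one-sample $t$-statistic formed from the $Q$ values $a'\hat\beta^{(q)}-a'\beta$ converges to Student's distribution with $Q-1$ degrees of freedom. The associated confidence interval has length $\mathcal O_P(n^{-1/2})$.*

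### 4.3. A Threshold Is Necessary

**Theorem 8.** *Let $K=1$, $B\ge4$ and $n\le B^2\sqrt{NT}/4$. For every estimator $b$ there is a distribution satisfying Assumption 1 under which*
$$\mathbb P\big(|b-\beta|\ge1/(2B^2)\big)\ge0.4.$$

For $N=T$, the minimax mean squared error is therefore bounded away from zero when $n/(N+T)\le B^2/8$, and is $\mathcal O(1/n)$ when $n/(N+T)\ge d_0$. The example behind Theorem 8 uses $B$ only to make a factor weak. It thus also shows that the strong factor condition cannot be dropped when the average degree is bounded.

## 5. Extensions

The bias bound allows Assumption 1(i) to be relaxed to separate markets, such as school districts. Suppose that there are $G$ known, independent markets with a common slope. Each has its own fixed effects and satisfies the conditions of Theorem 6. Average the market estimators with weights proportional to sample size. With $n$ the total sample size, the average has variance $\mathcal O(1/n)$ and bias $\mathcal O(G/n)$. It is $\sqrt n$-consistent if $G=\mathcal O(\sqrt n)$.

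We do not treat general networks with many zero match probabilities, and we do not locate the exact threshold. The argument also needs a residual that is affine in each fixed effect, so it does not cover binary choice.

## Appendix A. Proof of Lemma 2

Write the singular value decomposition of $\Gamma$ as $\lambda f'$ with $\operatorname{av}_tf_tf_t'=\mathbb I$ and $\operatorname{av}_i\lambda_i\lambda_i'\ge\mathbb I/B^2$. Then $|\lambda_i|^2=\operatorname{av}_t\Gamma_{it}^2\le B^2$ and $|f_t|^2\le B^2\operatorname{av}_i\Gamma_{it}^2\le B^4$. Hence $\|\Gamma\|_{\max}\le B^3$. The same argument, applied to $\tilde G$, bounds $\tilde\lambda_i$, $\tilde f_t$ and the number of retained factors. The bound on the entries of $\Delta_\phi$ follows.

Let $\omega$ be the maximum of $\|n_0^{-1}\sum_{\ell\le n_0}U_\phi(Z_\ell)-M_\phi\|_\square$ over the components $\phi$ of $1,X,XX',Y,XY$. Each of these norms is the largest deviation of $2^{N+T}$ sample means of the form $u_Iv_J\phi$, with signs $u_i,v_t$. Symmetrization and the maximal inequality for Rademacher sums give
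$$\mathbb E\omega\le C\sqrt{(N+T)/n_0}\le Cd^{-1/4}.$$
The martingale differences of $\omega$ have $L^4$ norm at most $C/n_0$. Burkholder's inequality gives $\mathbb E(\omega-\mathbb E\omega)^4\le C/n_0^2$. Thus $\omega\le Cd^{-1/4}$, except with probability $Cd/n_0^2\le C/n$. We work on this event.

We now use Grothendieck's inequality, as Guédon and Vershynin (2016) do for sparse networks. The true moment array is feasible, so $\|\Delta_\phi\|_\square\le Cd^{-1/4}$ for the components of $1,X,XX'$.

Apart from the term in $Y^2$, the least squares criterion pairs the sample moment arrays with bounded multiples of the matrices $(1)$, $(G_{it})$ and $(G_{it}^2)$. These have bounded max norm. The criterion is therefore uniformly within $C\omega$ of its expectation, up to a term free of $(b,G)$. Since $(\beta,\Gamma)$ is feasible,
$$\mathbb E\big[X'(\tilde\beta-\beta)+\tilde G_{IJ}-\Gamma_{IJ}\big]^2\le Cd^{-1/4}.$$
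Assumption 1(iii) gives $|\tilde\beta-\beta|\le Cd^{-1/8}$, and then (i) gives $\|\tilde G-\Gamma\|\le Cd^{-1/8}$.

By Weyl's inequality exactly $R$ factors are retained, and $\|\tilde\lambda\tilde f'-\Gamma\|\le2\|\tilde G-\Gamma\|$. It follows that $M_{\tilde e}$ and $M_{X\tilde e}$ are at most $Cd^{-1/8}$ in root mean square, and hence in $\|\cdot\|_\square$.

Finally, redefine $\lambda_i:=\operatorname{av}_t\Gamma_{it}\tilde f_t$. Then $\|\lambda-\tilde\lambda\|\le\|\Gamma-\tilde\lambda\tilde f'\|$. So $\operatorname{av}_i\lambda_i\lambda_i'\ge\mathbb I/C$, and $\lambda$ spans the column space of $\Gamma$. Thus $\Gamma=\lambda f'$ with $f_t:=(\operatorname{av}_i\lambda_i\lambda_i')^{-1}\operatorname{av}_i\lambda_i\Gamma_{it}$. Both $\lambda$ and $f$ are bounded. The same formula recovers $\tilde f$ from $\tilde\lambda$ and $\tilde\lambda\tilde f'$, so $\|f-\tilde f\|\le Cd^{-1/8}$. $\square$

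## Appendix B. Proof of Lemma 3

*Step 1: a lower bound on the Hessian.* Put $\zeta_{it}:=\tilde f_t'x_i+\tilde\lambda_i'x_t$. Define the symmetric operator $H$ by
$$\langle x,Hx\rangle:=\operatorname{av}_{it}\big(M_1\zeta^2+2\zeta M_X'x_*+x_*'M_{XX'}x_*\big)=\mathbb E\,w_x^2.$$
Define $\tilde H$ by the first expression with $\tilde M$ in place of $M$. Completing the square and using the definition of $\mathcal M$ shows that both quadratic forms are at least $(\|\zeta\|^2+|x_*|^2)/C$.

The identity $\operatorname{av}_i\zeta_{it}\tilde\lambda_i=\Lambda(x)'\tilde f_t+(\operatorname{av}_i\tilde\lambda_i\tilde\lambda_i')x_t$ bounds the column part of $x$ by $C(\|\zeta\|+|\Lambda(x)|)$. The definition of $\zeta$ then gives the same bound for the row part. Since $\langle x,\Pi x\rangle=|\Lambda(x)|^2$, we obtain
$$H+\Pi\ge\mathbb I/C,\qquad\tilde H+\Pi\ge\mathbb I/C. \tag{B.1}$$

*Step 2: the normal equations hold.* Since $A\operatorname{adj}(A)=\det(A)\mathbb I$, system (3.2) implies
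$$g_i=p_i\Lambda(x)\tilde\lambda_i,\qquad g_t=0,\qquad g_*=0.$$
For any $R\times R$ matrix $G$, the vector $u^G:=(G\tilde\lambda_i,-G'\tilde f_t,0)$ has $w_{u^G}=0$. Therefore
$$0=\langle g,u^G\rangle=\operatorname{Tr}\big[\Lambda(x)'\,G\operatorname{av}_ip_i\tilde\lambda_i\tilde\lambda_i'\big]\quad\text{for all }G.$$
The last average is invertible for small $\epsilon_0$. Hence $\Lambda(x)=0$ and $g=0$.

*Step 3: uniqueness.* Put $\lambda_i^\circ:=p_i\tilde\lambda_i+x_i$ and $f_t^\circ:=p_t\tilde f_t+x_t$. Replace $(\lambda_i,f_t)$ by $(G\lambda_i,G'^{-1}f_t)$, where
$$G:=(\operatorname{av}_i\lambda_i^\circ\tilde\lambda_i')(\operatorname{av}_ip_i\lambda_i\tilde\lambda_i')^{-1}=\mathbb I+\mathcal O(\epsilon+\epsilon_0).$$
Define $u_i:=\lambda_i^\circ-p_i\lambda_i$, $\ u_t:=f_t^\circ-p_tf_t$ and $u_*:=\tilde\beta+x_*-\beta$. The choice of $G$ gives $\Lambda(u)=0$.

We have $r=p_Ip_J[Y-X'(\tilde\beta+x_*)]-\lambda_I^{\circ\prime}f_J^\circ$. Inserting (2.1) gives $r=p_Ip_Je-w_u-\varrho$, where
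$$\varrho:=(p_Ip_J-1)X'u_*+(p_Jf_J-\tilde f_J)'u_I+(\lambda_I^\circ-\tilde\lambda_I)'u_J.$$
Assumption 1(i) implies $\mathbb E(|a_I|^2|b_J|^2)\le B\|a\|^2\|b\|^2$ for any arrays $a,b$. Thus $\mathbb E\varrho^2\le C(\epsilon+\epsilon_0)^2\|u\|^2$. From $\mathbb E(rw_u)=0$ and Assumption 1(iv) we get $\mathbb Ew_u^2=-\mathbb E(\varrho w_u)$, so $\mathbb Ew_u^2\le\mathbb E\varrho^2$. By (B.1),
$$\|u\|^2\le C(\epsilon+\epsilon_0)^2\|u\|^2.$$
For small $\epsilon$ and $\epsilon_0$ this forces $u=0$. $\square$

## Appendix C. Proof of Lemma 4

*Step 1: the linear part.* Put $y:=(p-1,x)$ and $M=\tilde M+\Delta$, and write (3.2) as $y=\Psi(\Delta,y)$.

By (3.1), every entry of $\bar A_i-\mathbb I$ and of $\bar c_i$ is a sum of a bounded number of *elementary averages*. Each is an average over one new index. It contains at most one component of $y$ at that index, at most one component of $x_*$, and at most one factor $\Delta_\phi$. It contains at least one of these three, because $\tilde M_{\tilde e}=0$. A factor $\Delta_\phi(i,t)$ is multiplied only by functions of $i$ alone and of $t$ alone.

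The components $\Psi_i$ are polynomials of degree at most $2R$ in these averages, without constant term. (Off the event of Lemma 2, read $R$ as the estimated number of factors.) The same holds for $\Psi_t$. The component $\Psi_*$ is $x_*$ plus a bounded number of averages over $(i,t)$. Each contains at most one component of each of $y_i,y_t,x_*,\Delta$, and at least one in total.

Let $Ly$ collect the terms of $\Psi$ with one factor $y$ and no factor $\Delta$. Because $p_v-1=-(1-\det\bar A_v)^2$, the $p$-components of $Ly$ vanish. Because $\tilde M_{\tilde e}=0$ and $\tilde M_{X\tilde e}=0$, $Ly$ does not depend on $p$. On the $x$-components,
$$\mathbb I-L=\tilde A^{-1}(\tilde H+\Pi),\qquad\tilde A:=\operatorname{diag}(\tilde A_i,\tilde A_t,\mathbb I).$$
By (B.1), $(\mathbb I-L)^{-1}$ is a bounded operator.

With respect to the averages in $\langle\cdot,\cdot\rangle$, the operator $L$ has a kernel bounded by $C$. By Cauchy–Schwarz, so does $\Theta:=L+L(\mathbb I-L)^{-1}L$. Since $(\mathbb I-L)^{-1}=\mathbb I+\Theta$, system (3.2) is equivalent to
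$$y=(\mathbb I+\Theta)F(\Delta,y),\qquad F:=\Psi-Ly. \tag{C.1}$$
Every monomial of $F$ contains a factor $\Delta$ or at least two factors $y$.

*Step 2: the diagrams.* Matching powers of $\Delta$ in (C.1) defines a formal solution $y=\sum_{k\ge1}y^{[k]}$ recursively. Set $\delta_k:=x_*^{[k]}$.

A term of $y^{[k]}$ arises by repeatedly substituting monomials of $(\mathbb I+\Theta)F$ for factors $y$. In this tree of substitutions, at most $k$ monomials contain $\Delta$, and these include all leaves. Every other monomial branches. There are thus at most $2k-1$ monomials, each taken from a list of bounded length. This gives at most $C^k$ terms.

Each term is a diagram with at most $Ck$ nodes, built as follows.

- An elementary average, or an application of $\Theta$, adds a link to a new node.
- An average over $(i,t)$ in $\Psi_*$ adds a path from $*$ to a new row node and on to a new column node.
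- A factor $x_*$ is placed at a new node with index $*$, joined by the kernel $1$.

Every factor $y$ sits at a new node, and no node receives two. A node therefore gets at most two links when it is created, and at most $\max(4R,2)$ from the single substitution made there. This gives the constant $D$.

*Step 3: a bound for diagrams.* Consider any diagram with $s$ nodes and at most $D$ links per node. Hold the indices of some nodes fixed and average over all others. If $k'$ of the $\Delta$-links have no fixed endpoint, then
$$|\text{average}|\le C^s\epsilon^{k'/(2D^2)}=C^s\eta^{2k'}. \tag{C.2}$$

To see this, choose greedily at least $k'/(2D^2)$ of these links so that no two share a node or are joined by a link. Fix all indices except those at the chosen links. The average then factorizes. Each chosen link contributes $\operatorname{av}_{it}u_i\Delta_\phi(i,t)v_t$, where $u$ and $v$ collect the other factors at its two endpoints. This is at most $\epsilon\max_i|u_i|\max_t|v_t|$, which proves (C.2).

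Now multiply the root weight of a diagram $\tau$ of order $k$ by the value of $\tau$, which is bounded by $C^s$. Applying (C.2) with no fixed nodes gives
$$\|\tau\|\le C^s\eta^k, \tag{C.3}$$
where $\|\tau\|$ is the root mean square of the value over the root index.

*Step 4: convergence.* By (C.3), $\|y^{[k]}\|\le(C\eta)^k$. For large $d$ the series converges absolutely, and its sum is as small as Lemma 3 requires. The space is finite dimensional and $F$ is a polynomial, so the sum solves (C.1). Lemma 3 gives (3.3). $\square$

## Appendix D. Proof of Lemma 5

In (4.1), condition on the row and column indices and apply Cauchy–Schwarz to each observation. Assumption 1(i) then gives
$$\mathbb E\big[m^{-j}\mathcal I_j(h)\big]^2\le(B/m)^j\prod_s\sigma_s^2\ \sum_\pi\operatorname{av}\big[\chi_S\,(\chi_S\circ\pi)\big],$$
where the average is over independent uniform index pairs for the $j$ observations.

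With respect to this average, $\chi_S$ is a probability density. It corresponds to giving the nodes of $S$ independent uniform labels, and giving each observation the labels of its two endpoints. The forest has $j+\nu$ nodes, so the nonzero value of $\chi_S$ is at most $(N+T)^{j-\nu}$. The sum over $\pi$ is therefore at most $(N+T)^{j-\nu}\,\mathbb E\,\mathcal N$. Here $\mathcal N$ counts the reassignments of these observations to the links that keep $\chi_S$ nonzero.

Order the nodes, and let $\rho$ be the number whose label repeats that of an earlier node of the same type. At most $2D\rho$ observations carry a label shared by several nodes.

Assign observations to links one at a time, growing each component in a connected way. The first link of a component has at most $j$ choices. Any later link needs an observation with a prescribed row or column label. This leaves at most $D$ choices if the label is not shared, and at most $j$ if it is. The second case occurs at most $2D\rho$ times, because each observation is used once. Hence
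$$\mathcal N\le j^\nu D^j j^{2D\rho}.$$

By (2.2), each label repeats an earlier one with conditional probability at most $2j/\sqrt n$. Since $j\le k_n$,
$$\mathbb E\,j^{2D\rho}\le\big(1+2j^{2D+1}/\sqrt n\big)^{2j}\le C^j.$$
The lemma follows from $N+T\le5n/d$ and $m\ge n/C$. $\square$

## Appendix E. Proofs of Theorem 6 and Corollary 7

A large $d_0$ makes $d$ large. The exceptional events of Lemma 2 and Section 3.4 have probability $\mathcal O(1/n)$, and $|\hat\beta|\le2B$. For (i) and (ii) we may therefore condition on a first sample in the event of Lemma 2, and treat the second sample as exactly Poisson. All bounds are uniform over such first samples.

*Step 1: the size of each term.* Let $\tau$ have order $k\le k_n$, and let $|S|=j\ge1$. The kernel $h_{\tau,S}$ equals $\chi_S\prod_{s\in S}\phi_s(z_s)$ times the average of the rest of the diagram, with the endpoints of $S$ held fixed. These endpoints touch at most $2Dj$ links. By (C.2), the average is at most $C^k\eta^{\max(k-2Dj,0)}$.

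Apply Lemma 5, using $j/n\le C/d$ and $d^{-1/2}\le\eta^{2D}$. This gives
$$\sqrt n\ \operatorname{sd}\big[m^{-j}\mathcal I_j(h_{\tau,S})\big]\le C^k\eta^{\max(k-2Dj,0)+2D(j-1)}.$$
For $j=1$ there is a better bound. Deleting the link splits $\tau$ into two diagrams of total order $k-1$, which we root at its endpoints. By (C.3) and (4.1), the left side is at most $C^k\eta^{k-1}$.

Summing over $S$ and over the diagrams gives $\sqrt n\operatorname{sd}(\hat\delta_1)\le C$ and
$$\sqrt n\ \operatorname{sd}(\hat\delta_k)\le C^k\eta^{\max(1,\,k-2D)},\qquad2\le k\le k_n. \tag{E.1}$$
For large $d$, the right side of (E.1) sums to at most $C\eta$.

*Step 2: part (i).* Take $d$ so large that $C\eta\le1/e$ in (3.3). Since each $\hat\delta_k$ is unbiased, $|\mathbb E\check\beta-\beta|\le C/n$. Step 1 then gives $\mathbb E|\check\beta-\beta|^2\le C/n$. Projection does not increase the error, and $|\hat\beta-\check\beta|\le|\check\beta-\beta|^2/B$. This proves (i).

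*Step 3: the variance.* Let $\Sigma_n$ be the conditional variance of $\sqrt n\,\check\beta$. Off the event of Lemma 2, set $\Sigma_n:=\Sigma$. Fix a unit vector $a$, and put $\xi:=(\tilde H+\Pi)^{-1}(0,0,a)$. From (C.1),
$$x^{[1]}=(\tilde H+\Pi)^{-1}g(1,0),\qquad a'\hat\delta_1=m^{-1}\sum_\ell\tilde e_\ell\,w_\xi(Z_\ell).$$
Since $\xi=(\mathbb I+\Theta)(0,0,a)$, its entries are bounded. Pairing its defining equation with the vectors $u^G$ of Appendix B gives $\Lambda(\xi)=0$, so $\tilde H\xi=(0,0,a)$. Consequently,
$$\big|\mathbb E(w_\xi w_u)-a'u_*\big|=\big|\langle(H-\tilde H)\xi,u\rangle\big|\le C\eta\|u\|.$$
The last step uses (C.3), since $(H-\tilde H)\xi$ is a bounded sum of diagrams of order one.

Define $w_u^0$ like $w_u$, with $\lambda,f$ in place of $\tilde\lambda,\tilde f$. In $L^2(P)$ the two differ by at most $C\epsilon\|u\|$. The function $w^\star:=a'W^{-1}X^\perp$ is of the form $w_u^0$, and $\mathbb E(w^\star w_u^0)=a'u_*$ for all $u$. Thus
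$$\big|\mathbb E[(w_\xi^0-w^\star)w_u^0]\big|\le C\eta\|u\|\quad\text{for all }u.$$

Choose $u$ with $w_u^0=w_\xi^0-w^\star$. Adding a vector $(G\lambda_i,-G'f_t,0)$, we can arrange $\Lambda(u)=0$. Then (B.1) gives $\|u\|^2\le C\,\mathbb E(w_u^0)^2$ for small $\epsilon$. It follows that $\mathbb E(w_\xi-w^\star)^2\le C\eta^2$.

As $w_\xi$ is bounded, $\mathbb E(\tilde ew_\xi-ew^\star)^2\le C\eta^2$. Hence
$$n\operatorname{Var}(a'\hat\delta_1)=(n/m)\,\mathbb E(\tilde e^2w_\xi^2)=a'\Sigma a+\mathcal O(\eta).$$
Together with (E.1), this gives $|\Sigma_n-\Sigma|\le C\eta\le Cd^{-\gamma}$, where $\gamma=1/(32D^2)$. In particular, $\Sigma_n\ge\mathbb I/C$ for large $d$.

*Step 4: normality.* Consider $\sqrt n\,a_n'(\check\beta-\mathbb E\check\beta)$ for a bounded sequence $a_n$. We make three approximations in $L^2$.

- Drop the orders $k>k_0$. By (E.1), the error is uniformly small for large $k_0$.
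- Drop the disconnected forests $S$. By Lemma 5, the error is $\mathcal O(n^{-1/2})$ for fixed $k_0$.
- Replace each $\phi_s(z_s)$ by $\phi_s(z_s)1\{|\phi_s(z_s)|\le b\}$. By Lemma 5 and the fourth moment bound, the error is $\mathcal O(1/b)$ for fixed $k_0$.

What remains is a bounded number of terms $\sqrt n\,m^{-j}\mathcal I_j(h)$, with $S$ connected and $h=\mathcal O(\chi_S)$. Their variances are bounded. It suffices to show that their joint cumulants of each order $q\ge3$ tend to zero.

The joint cumulant of $\mathcal I_{j_1}(h_1),\dots,\mathcal I_{j_q}(h_q)$, for bounded kernels, is
$$\sum_\sigma m^{|\sigma|}\int(h_1\otimes\dots\otimes h_q)_\sigma\,dP^{|\sigma|}$$
(Last, Penrose, Schulte, and Thäle 2014). Here $\sigma$ runs over those partitions of the arguments that connect all $q$ kernels, have no singletons, and have no block with two arguments of the same kernel. The subscript identifies the arguments in each block.

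Put $\bar j:=j_1+\dots+j_q$. The product of the $q$ functions $\chi_S$ consists of $\bar j-q$ factors of the form $N1\{I_s=I_{s'}\}$ or $T1\{J_s=J_{s'}\}$. These factors connect all $|\sigma|$ observations. Keep $|\sigma|-1$ of them that form a spanning tree; their product has uniform average one. Bound each of the others by $n$.

The integral is then $\mathcal O(n^{\bar j-q-|\sigma|+1})$. After multiplication by $n^{q/2}m^{-\bar j}$, the cumulant is $\mathcal O(n^{1-q/2})$. The method of moments and the Cramér–Wold device give conditional normality along every sequence of admissible first samples. This implies (ii).

*Step 5: computation.* The preliminary step consists of two semidefinite programs and linear algebra. There are at most $C^{k_n}\le n^C$ pairs $(\tau,S)$ in (3.4). We evaluate each inner sum by color coding (Alon, Yuster, and Zwick 1995; see Hopkins and Steurer 2017 for its use in estimation).

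Give each observation one of $j=|S|$ colors at random. Sum only over tuples with distinct colors, and multiply by $j^j/j!\le e^j$. The result is unbiased for the sum over distinct observations. It is computed by recursion from the leaves to the root, storing one partial sum for each node, index value and set of colors used. This takes $3^jn^C$ operations.

Including the factor $m^{-j}$, each draw is bounded in absolute value by
$$C^km^{-j}\sum_{\text{distinct}}\chi_S\prod_{s\in S}|\phi_s|.$$
Expand this statistic as in (4.2). Its mean is at most $C^k$, and its kernels are bounded by $C^k\chi_{S'}\prod_{s\in S'}|\phi_s|$ for $S'\subseteq S$. By Lemma 5 its second moment is at most $C^k$, for every first sample. Averaging over $n^C$ colorings therefore reduces the total mean squared simulation error to $n^{-2}$. This proves (iii). $\square$

*Proof of Corollary 7.* Given the first sample, the groups are independent Poisson processes with intensity $(m/Q)P$. Steps 1–4 apply to each, with constants that depend on $Q$. The variables $\sqrt n\,a'(\hat\beta^{(q)}-\beta)$ are thus conditionally independent and asymptotically centered normal. Their common variance is bounded above and away from zero. The $t$-statistic is scale invariant, and the claim follows by passing to subsequences along which this variance converges. $\square$

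## Appendix F. Proof of Theorem 8

We use a second moment argument of the kind applied to sparse block models by Mossel, Neeman, and Sly (2015). Let $(I,J)$ be uniform and let $X,Y\in\{-1,1\}$. Under $P_0$, $X$ and $Y$ are independent fair signs, so that $\beta=0$ and $\Gamma=0$.

For the alternatives, put $a:=1/B$. Given signs $u_i,v_t$, let
$$P_{u,v}(X=x,Y=y\mid I=i,J=t)=\tfrac14\big[1+a\,u_iv_t(x+y)\big].$$
Given $(i,t)$, both $X$ and $Y$ have mean $au_iv_t$, and $XY$ has mean zero. Since $X$ is binary, the regression of $Y$ on $X$ is linear. Thus (2.1) holds with
$$\beta=-\frac{a^2}{1-a^2},\qquad\Gamma_{it}=\frac{a}{1-a^2}\,u_iv_t.$$
Moreover, $|\mathbb E(Y\mid I,J,X)|\le1/3$. So $|e|\le4/3$, and the conditional variance of $e$ is at least $8/9$. Assumption 1 holds for $P_0$ and for every $P_{u,v}$.

Let $\mathcal L$ be the likelihood ratio, relative to $P_0^n$, of the mixture of $P_{u,v}^n$ over uniform signs. Let $\bar u$ and $\bar v$ be independent averages of $N$ and $T$ fair signs. Then
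$$\mathbb E_0\mathcal L^2=\mathbb E(1+2a^2\bar u\bar v)^n\le\mathbb E\exp\Big(\frac{2n^2a^4\bar u^2}{T}\Big)\le\Big(1-\frac{4n^2a^4}{NT}\Big)^{-1/2}\le\frac2{\sqrt3}.$$
The total variation distance is at most $\frac12(2/\sqrt3-1)^{1/2}<0.2$. The two slopes differ by more than $1/B^2$. The probabilities of an error of at least $1/(2B^2)$, under $P_0^n$ and under the mixture, therefore sum to at least $0.8$. Hence this probability is at least $0.4$ under $P_0$ or under some $P_{u,v}$. $\square$
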